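\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\qq}{\mathrm{q}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\Hel}{\mathcal{D}}
\newcommand{\cnt}{\mathcal{N}}
\newcommand{\hinf}[1]{\|#1\|_{\mathcal{H}_\infty}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\Nkn}{N_{\mathrm{kn}}}
\newcommand{\Nun}{N_{\mathrm{un}}}

\title{\bf The Sample Complexity of Frequency Domain Identification\\ under Log-Concave Noise, up to Logarithmic Factors}
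\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how many samples are needed to identify a strictly stable scalar system to small error in the $\mathcal H_\infty$ norm, for every zero-mean log-concave distribution of the noise innovations. The system starts at rest, the input is bounded, and the noise is autoregressive, possibly of infinite order, with a stability margin. For Gaussian innovations the optimal error from $N$ samples is $N^{-1/3}$, the known rate of the Empirical Transfer Function Estimate. For uniform innovations it is $N^{-4/7}$ if the noise filter is known and $N^{-8/15}$ if it is not. With such innovations, a fixed zero-mean i.i.d.\ input cannot beat $N^{-8/15}$ even when the filter is known. The upper bounds use one open-loop trajectory of random bursts and a polynomial-time estimator that does not know the noise density. The matching lower bounds hold for all experiments, including those with feedback.
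\end{abstract}

\section{Introduction}
Consider an unknown scalar discrete-time system
\begin{equation}\label{eq:system}
y_t=G(\qq)u_t+v_t,\quad A(\qq)v_t=e_t,\qquad
G(\qq)=\sum_{s\ge1}g_s\qq^{-s},\quad A(\qq)=1-\sum_{s\ge1}a_s\qq^{-s},
\end{equation}
with input $u_t$, output $y_t$, unit delay $\qq^{-1}$, and i.i.d.\ innovations $e_t$. Neither $G$ nor the noise filter $1/A$ has to be rational. We ask how many samples the best experiment needs to estimate $G(\ee^{j\omega})$ within $\epsilon$ at every frequency.

Tsiamis, Abdalmoaty, Smith and Lygeros~\cite{tsiamis} proved that the Empirical Transfer Function Estimate (ETFE) has $\mathcal H_\infty$ error $N^{-1/3}$, up to logarithms, for strictly stable systems and sub-Gaussian colored noise. They noted that this is the usual rate for Lipschitz regression. They left open minimax lower bounds, estimation of the noise statistics, and the link between the model class and experiment design. Like the classical variance formulas~\cite{ljung,pintelon}, their bound is driven by the ratio of the noise and input spectra. In the classical theory, an unknown noise filter also costs nothing to first order in open loop.

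We show that spectra do not determine the best rate. Our contributions, under Assumptions~\ref{as:noise}--\ref{as:stable} below, for small $\epsilon$, and up to logarithmic factors, are as follows.

\textbf{The sample complexity for every log-concave noise.} It is given by the Gaussian formula with the noise variance replaced by an effective variance $V(h)$, which is defined through the Hellinger distance. The scale $h$ is of order $\epsilon^{5/4}$ if the noise filter is known, and $\epsilon^{9/8}$ if it is not. The estimator does not need the noise density, and no feedback experiment does better.

\textbf{The noise model and the input waveform change the rate.} For uniform innovations, the optimal error is $N^{-4/7}$ with a known filter and $N^{-8/15}$ with an unknown one. Both are smaller than $N^{-1/2}$, although the class is infinite dimensional. Bursts separated by pauses attain $N^{-4/7}$. A zero-mean i.i.d.\ input cannot beat $N^{-8/15}$, although both inputs have a flat spectrum.

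\textbf{Lower bounds for irregular noise under feedback.} We prove that every log-concave law is close to a Gaussian mixture whose widths are controlled by its Hellinger modulus. We then hide a resonance among nuisance coefficients that no adaptive input can learn or avoid.

Minimax rates for transfer functions go back to Goldenshluger~\cite{goldenshluger}, and the rate $N^{-1/3}$ reappears in~\cite{honarpisheh}. Tu, Boczar and Recht~\cite{tu} gave lower bounds for finite impulse responses in Gaussian noise, and we borrow their averaging over Fourier alternatives. For finitely many parameters, sharply bounded noise is known to allow error $1/N$~\cite{bai,li,zeng}; see~\cite{yi} for the dependence on dimension. Irregular noise also speeds up nonparametric regression~\cite{jirak,baraud}. The Hellinger modulus is due to Donoho and Liu~\cite{donoho}. Estimators that adapt to unknown symmetric log-concave noise exist for location~\cite{compton} and linear regression~\cite{schramm}. Our Lemma~\ref{lem:sat} is in that spirit, and $1/V$ plays the role of the smoothed Fisher information in~\cite{gupta}. To our knowledge, the two scales above and the resulting rates are new.

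\textbf{Notation.} We identify a filter $P=\sum_s p_s\qq^{-s}$ with its coefficients. We write $\|P\|_1,\|P\|_2$ for their norms, $\|P\|_\star=\sum_s s|p_s|$, and $\hinf P=\sup_\omega|P(\ee^{j\omega})|$. A vector in $\real^m$ is a filter with lags $1,\dots,m$. The operator and Frobenius norms are $\op\cdot$ and $\fro\cdot$.

\section{Problem formulation}
The system starts at rest, so $u_t=v_t=e_t=0$ for $t<0$. It is observed at $t=0,\dots,N-1$.

\begin{assumption}[Noise]\label{as:noise}
The $e_t$, $t\ge0$, are i.i.d.\ with mean zero, variance $\sigma^2$, and a log-concave density $f$. The noise model satisfies $\|A\|_\star\le1/2$.
\end{assumption}
\begin{assumption}[Input bound]\label{as:input}
$|u_t|\le D_u$ for all $t$.
\end{assumption}
\begin{assumption}[Strict stability]\label{as:stable}
$\|G\|_\star\le L$.
\end{assumption}

The density need not be symmetric or continuous. Assumption~\ref{as:stable} is the condition on $G$ used in~\cite{tsiamis}. The inequality $\|PQ\|_\star\le\|P\|_1\|Q\|_\star+\|P\|_\star\|Q\|_1$ and the Neumann series for $1/A$ give, for strictly causal $P$,
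\begin{equation}\label{eq:algebra}
\tfrac12\le|A(\ee^{j\omega})|\le\tfrac32,\qquad \|AP\|_\star\le2\|P\|_\star,\qquad\|P/A\|_\star\le4\|P\|_\star .
\end{equation}

\subsection{Effective variance}
For $r>0$ define the Hellinger modulus and the \emph{effective variance} of the noise by
\[
\Hel(r)\triangleq\int\big(\sqrt{f(x+r)}-\sqrt{f(x)}\big)^2dx,\qquad V(r)\triangleq\frac{r^2}{\Hel(r)} .
\]
For $r\le\sigma$, $V(r)$ is of order $\sigma^2$ for Gaussian noise and of order $\sigma r$ for uniform noise. These are the two extremes.

\begin{lemma}[Hellinger modulus]\label{lem:hel}
The function $\Hel$ is continuous and nondecreasing. For $r>0$ and $k\ge1$,
\[
\min\{1,k\Hel(r)/2\}\le\Hel(kr)\le4k^2\Hel(r),\qquad \min\{1,r^2/(256\sigma^2)\}\le\Hel(r)\le2r/\sigma .
\]
\end{lemma}

\subsection{Objective}
An \emph{experiment} chooses each $u_t$ from the past data and an independent random seed, subject to Assumption~\ref{as:input}. It is \emph{open loop} if it uses only the seed.

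\begin{problem}\label{prob}
Given $\epsilon>0$ and $\delta\in(0,1/2)$, find the smallest $N$ for which some experiment and estimator satisfy
\begin{equation}\label{eq:goal}
\Pr\big(\hinf{\hat G-G}>\epsilon\big)\le\delta .
\end{equation}
If the filter is \emph{known}, $A$ is given and~\eqref{eq:goal} must hold for all $G$ with $\|G\|_\star\le L$. If it is \emph{unknown}, \eqref{eq:goal} must also hold for all $A$ with $\|A\|_\star\le1/2$.
\end{problem}

Let $M\triangleq L/\epsilon$. Lags beyond $M$ contribute at most $\epsilon$ to $G$, so $M$ is the required frequency resolution. The answers to Problem~\ref{prob} will be
\begin{equation}\label{eq:answers}
\boxed{\;\Nkn\triangleq\frac{L}{D_u^2\epsilon^3}\,V\big(D_u\epsilon M^{-1/4}\big),\qquad
\Nun\triangleq\frac{L}{D_u^2\epsilon^3}\,V\big(D_u\epsilon M^{-1/8}\big).\;}
\end{equation}

In the lemmas and proofs that follow we rescale to $D_u=L=1$. Then $\epsilon=1/M$, and both quantities equal $M^3V(h)$, with $h=M^{-5/4}$ and $h=M^{-9/8}$ respectively. Constants $c,C>0$ may change between lines. They depend only on $\sigma/(D_uL)$ and, in Theorem~\ref{thm:lower}(c), on $\sigma_u/D_u$. We always take $M$ larger than such a constant.

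\section{Finite-sample guarantees}
\begin{theorem}[Upper bounds]\label{thm:upper}
Let Assumptions~\ref{as:noise}--\ref{as:stable} hold, and let $M\ge M_0$, where $M_0$ depends only on $\sigma/(D_uL)$. There are an open-loop experiment and an estimator that achieve~\eqref{eq:goal} with
\[
N\le\Nkn\log^{24}(M/\delta)\ \text{ if the filter is known},\qquad
N\le\Nun\log^{24}(M/\delta)\ \text{ if it is unknown}.
\]
They are given this sample budget and $L,D_u,\sigma,\epsilon,\delta$, but not $f$. The estimator solves linear and convex quadratic programs whose number and size are polynomial in $N$.
\end{theorem}

The following heuristic, which the proofs do not use, explains the scales. A resonance of height $\epsilon$ and width $1/M$ moves each output by about $\epsilon/\sqrt M$. Modelling errors of size $h$ blur the noise density, which leaves about $d=N\Hel(h)$ samples of precision $h$. The resonance is visible once $d\epsilon^2/M\ge h^2$. The same samples determine about $d$ coefficients, and the remaining ones set the size of $h$. During a pause of the input only lags of order $M$ or more act. They have total mass $\epsilon$, so $h\approx\epsilon/\sqrt d$ and $d=M^{1/2}$. An unknown noise filter, or an input that never pauses, keeps the short lags active. Then $h\approx d^{-3/2}$ and $d=M^{3/4}$.

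The estimator has three parts. In this section and its proofs, $h$ is one of the two scales,
\[
\ell\triangleq\log(M/\delta),\qquad n\triangleq\lceil\ell^{19}M^3V(h)\rceil ,
\]
and $n$ is read off from the budget. By Lemma~\ref{lem:hel}, $ch\le V(h)\le C$, so $\log N\le4\ell$.

\subsection{Saturation}
When a signal is known to be smaller than $\rho$, a suitable saturation keeps it almost intact and reduces the noise variance to about $V(\rho)$.

\begin{lemma}[Saturation]\label{lem:sat}
There is an event determined by $e_1,\dots,e_n$, of probability at least $1-\ee^{-2\ell}$, on which the following holds. Given any $\rho$ with $n\Hel(\rho)\ge\ell^3$ and any $z_1,\dots,z_n$ with $|z_t-e_t|\le\rho$, one can compute a function $\psi$ such that, for a fresh $e\sim f$, $\phi(x)\triangleq\E\psi(x+e)$, and all $|x|\le\rho$,
\[
|\phi'(x)-1|\le\tfrac1{40},\qquad|\phi(x)|\le C\rho,\qquad\Var\psi(x+e)\le C\ell V(\rho).
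\]
Either $\sup\psi-\inf\psi\le\sqrt{nV(\rho)}$, or $\psi$ is the identity and $\rho\ge c$.
\end{lemma}

\subsection{Whitening}
If the filter is unknown, we first record the noise with the input switched off. We alternate saturation and constrained least squares, since a better filter permits a smaller $\rho$.

\begin{lemma}[Whitening]\label{lem:white}
Let $h=M^{-9/8}$. From $N_0\le C\ell n$ samples with zero input, one can compute a monic $\hat A$ with $\|\hat A\|_\star\le1/2$ such that, with probability at least $1-\delta/2$, $|\hat A(\qq)v_t-e_t|\le h$ for all $N_0\le t<N$.
\end{lemma}

\subsection{Burst excitation}
To estimate the lags in $[m,2m)$, we apply random bursts of length about $m/2$ and correlate them with saturated residuals recorded during the pauses. Bursts are a classical remedy for leakage~\cite{pintelon}. Here they keep errors in the short lags out of the residual. The correlation step uses Bussgang's identity~\cite{bussgang}, and the update is a variant of the Dantzig selector~\cite{candes}.

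\begin{lemma}[Bursts]\label{lem:burst}
Suppose that all earlier inputs are zero and that we observe $\tilde y_t=\tilde G(\qq)u_t+e_t+o_t$. Let $\tilde G$ be strictly causal with $\|\tilde G\|_\star\le2$, and let $o_t$ be a function of $(e_s)_{s<t}$ with $|o_t|\le h$. Then an open-loop input of length $C\ell^4n$ suffices to estimate $\tilde G$ within $\epsilon/2$ in $\mathcal H_\infty$, with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\hat A=A$ if the filter is known. Otherwise take $\hat A$ from Lemma~\ref{lem:white} and condition on the first $N_0$ samples. Then $\hat Ay=\hat AGu+e+o$, where $o=\hat Av-e$ depends only on past innovations. Clipping $o_t$ to $[-h,h]$ changes the data with overall probability at most $\delta/2$. Apply Lemma~\ref{lem:burst} to $\tilde G=\hat AG$, divide the estimate by $\hat A$, and use~\eqref{eq:algebra}.
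\end{proof}

\section{Lower bounds over all experiments}
\begin{theorem}[Lower bounds]\label{thm:lower}
Let Assumptions~\ref{as:noise}--\ref{as:stable} hold, and let $M\ge M_0$, where $M_0$ depends only on $\sigma/(D_uL)$. Suppose that an experiment and an estimator, both of which may depend on $f$, achieve~\eqref{eq:goal} with $\delta=1/4$.
\begin{itemize}
\item[(a)] If the filter is known, then $N>\Nkn/\log^{10}M$.
\item[(b)] If the filter is unknown, then $N>\Nun/\log^{10}M$.
\item[(c)] If the filter is known and the input is open loop and i.i.d.\ with mean zero and variance $\sigma_u^2>0$, then $N>\Nun/\log^{10}M$. Here $M_0$ also depends on $\sigma_u/D_u$.
\end{itemize}
\end{theorem}

In this section and its proofs, $\ell\triangleq\log M$ and $d\triangleq M^3h^2$. Thus $(h,d)=(M^{-5/4},M^{1/2})$ in case (a), and $(h,d)=(M^{-9/8},M^{3/4})$ in cases (b) and (c). Limits are taken as $M\to\infty$, uniformly in the shape of $f$ and in the experiment. ``With high probability'' means with probability $1-o(1)$.

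\subsection{Log-concave noise as a Gaussian mixture}
\begin{theorem}[Gaussian mixture]\label{thm:mix}
Let $f$ be a log-concave density and $\eta\in(0,1/2)$. There is a random pair $(Z,w)$ with $w>0$ such that, for an independent standard normal $\xi$, the law of $Z+w\xi$ is within $\eta$ of $f$ in total variation, and
\[
\Pr(w\le x)\le C\log(1/\eta)\,\Hel(x)\qquad\text{for all }x>0,
\]
with a universal constant $C$.
\end{theorem}

We take $\eta=M^{-10}$, replace $e_t$ by i.i.d.\ copies $Z_t+w_t\xi_t$, and reveal all $(Z_t,w_t)$. The noise becomes Gaussian with known variances, a few of which may be very small.

\subsection{Hiding a resonance}
Let $m=\lfloor M/100\rfloor$ and $U_t=(u_{t-1},\dots,u_{t-m})^\top$. We test $\theta=0$ against a resonance $\theta\in\real^m$, in the presence of a nuisance $\nu$ that is normal with mean zero and covariance $\Sigma$, given $\Sigma$.
\begin{itemize}
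\item[(a)] Let $G=(\nu+\theta)/A$, $\tilde y=Ay$, and $X_t=U_t$. Take $\Sigma=\diag(\tau_1^2,\dots,\tau_m^2)$, where $\tau_s=\tau\min\{S_s,d\}$, $\tau=M^{-2}\ell^{-2}$, and the $S_s$ are i.i.d.\ with $\Pr(S_s\ge x)=1/x$ for $x\ge1$.
\item[(b)] Let $A=1-\nu$, $G=\theta/A$, $\tilde y=y$, and $X_t=(y_{t-1},\dots,y_{t-k})^\top$, with $k=\lceil d\rceil$. Take $\Sigma=\tau^2I_k$, where $\tau=d^{-2}\ell^{-1}$.
\item[(c)] Let $G$ and $\tilde y$ be as in (a), $\Sigma$ as in (b), and $X_t=(u_{t-1},\dots,u_{t-k})^\top$.
\end{itemize}
In all three cases,
\begin{equation}\label{eq:model}
\tilde y_t=X_t^\top\nu+U_t^\top\theta+Z_t+w_t\xi_t .
\end{equation}
Let $\Omega$ collect the seed and all $(Z_t,w_t)$, and let $\Pr_\theta$ be the law of the model. Let $X,U$ have rows $X_t^\top,U_t^\top$, and define
\[
W\triangleq\diag(w_t^2),\qquad K\triangleq X\Sigma X^\top+W,\qquad J\triangleq U^\top K^{-1}U .
\]

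\begin{lemma}[Testing under feedback]\label{lem:test}
Every event $\mathcal E$ determined by $(\Omega,\tilde y)$ satisfies
\[
\Pr_\theta(\mathcal E)\ge\Pr_0(\mathcal E)-\Pr_0(\theta^\top J\theta>1/4)-1/4 .
\]
\end{lemma}

\begin{lemma}[Information bound]\label{lem:info}
If $N\le\ell^{-10}M^3V(h)$, then in each case $M^{-4}\tr J\to0$ in $\Pr_0$-probability.
\end{lemma}

Case (a) is the delicate one, because feedback could locate the large nuisance coefficients and steer around them. We give $\nu$ Cauchy-like tails, which tie the size of $x^\top\nu$ to $\|x\|_1$, as in $\ell_1$ sketching~\cite{indyk}. A change of measure, in the style of~\cite{oliveira}, extends this to vectors $x$ that depend on the data.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $N\le\ell^{-10}M^3V(h)$. For $i,s=1,\dots,m$ let
\[
\theta^{(i)}_s=\big(\cos(2\pi is/m)+\sin(2\pi is/m)\big)/(8m^2).
\]
The vectors $8m^2\theta^{(i)}$ are orthogonal with squared norm $m$. Hence $\|\theta^{(i)}\|_\star\le1/8$ and
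\begin{equation}\label{eq:average}
\frac1m\sum_i\theta^{(i)\top}J\theta^{(i)}=\frac{\tr J}{64m^4}.
\end{equation}
Evaluating at $\omega=2\pi i/m$ gives $\hinf{\theta^{(i)}}\ge1/(8\sqrt2m)\ge1/(12m)$.

In every case $\E\|\nu\|_\star\le C/\ell$. In case (a), $\E\|\nu\|_1\le1/(M\ell)$. In case (c), Gaussian tail bounds on a grid of $Ck$ frequencies give $\hinf\nu\le C\tau\sqrt{k\ell}=o(1/M)$ with high probability. By~\eqref{eq:algebra}, with high probability the system satisfies the assumptions, $\hinf G\le0.02/m$ if $\theta=0$, and $\hinf G>0.04/m$ if $\theta=\theta^{(i)}$.

Let $\mathcal E=\{\hinf{\hat G}\le0.03/m\}$. We have $\epsilon\le0.01/m$, and replacing the noise changes probabilities by at most $NM^{-10}=o(1)$. So $\Pr_0(\mathcal E)\ge3/4-o(1)$ and $\Pr_{\theta^{(i)}}(\mathcal E)\le1/4+o(1)$. Lemma~\ref{lem:test} gives $\Pr_0(\theta^{(i)\top}J\theta^{(i)}>1/4)\ge1/4-o(1)$ for every $i$. By~\eqref{eq:average}, the average of these probabilities is at most $\E_0\min\{1,\tr J/(16m^4)\}$. This tends to zero by Lemma~\ref{lem:info}, a contradiction.
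\end{proof}

\section{Examples}
Substituting a power law for $\Hel$ in~\eqref{eq:answers} and solving for $\epsilon$ gives the rates.

\begin{corollary}[Rates]
Fix $f,L,D_u$ under Assumptions~\ref{as:noise}--\ref{as:stable}, and suppose $\Hel(r)\asymp r^\alpha$ as $r\to0$, so that $1\le\alpha\le2$. Up to powers of $\log N$, the smallest $\mathcal H_\infty$ error that can be guaranteed with probability $3/4$ is $N^{-4/(2+5\alpha)}$ if the filter is known, and $N^{-8/(6+9\alpha)}$ if it is unknown. A fixed zero-mean i.i.d.\ input cannot beat the second rate in either case.
\end{corollary}

\begin{center}
\begin{tabular}{lccc}
Innovations & $\alpha$ & Known filter & Unknown filter\\\hline
Gaussian, Laplace, logistic & $2$ & $N^{-1/3}$ & $N^{-1/3}$\\
Semicircle & $3/2$ & $N^{-8/19}$ & $N^{-16/39}$\\
Uniform, centered exponential, truncated Gaussian & $1$ & $N^{-4/7}$ & $N^{-8/15}$
\end{tabular}
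\end{center}

The theorems also cover edges that are not perfectly sharp. Uniform noise plus independent Gaussian noise of standard deviation $\sigma_0\ll\sigma$ is log-concave, with $V(h)\asymp\sigma\max\{h,\sigma_0\}$ for $h\le\sigma$. The fast rates hold until $h$ falls to $\sigma_0$. After that the rate is $N^{-1/3}$, with $\sigma\sigma_0$ in place of $\sigma^2$.

\section{Conclusion and Future Work}
For scalar strictly stable systems with log-concave innovations, the Hellinger modulus at one scale determines the sample complexity of $\mathcal H_\infty$ identification up to logarithms. The scale depends on whether the noise filter is known. We did not optimize the logarithmic factors or $M_0$, and we make no claim about practical sample sizes. Open questions include the dependence on input and output dimensions, noise filters that are not minimum phase, and densities that are not log-concave.

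\appendix
\section{Proof of Lemma~\ref{lem:hel}}
Let $F$ be the distribution function of $f$. We use three standard facts here and below.
\begin{itemize}
\item Convolutions of log-concave functions are log-concave~\cite{lovasz}. In particular, so are $F$ and $1-F$.
\item A zero-mean log-concave variable $e$ with variance $\sigma^2$ has density at most $1/\sigma$, and $\Pr(|e|>t\sigma)\le\ee^{1-t}$~\cite{lovasz}.
\item The function $I=f\circ F^{-1}$ is concave on $(0,1)$~\cite{bobkov}.
\end{itemize}

The function $1-\Hel(r)/2=\int\sqrt{f(x)f(x+r)}\,dx$ is continuous, even and log-concave, and equals $1$ at zero. So it is nonincreasing for $r\ge0$, and its value at $kr$ is at most the $k$th power of its value at $r$. Hence $\Hel(kr)\ge2(1-\ee^{-k\Hel(r)/2})\ge\min\{1,k\Hel(r)/2\}$. The triangle inequality in $L_2$ gives $\Hel(kr)\le\lceil k\rceil^2\Hel(r)$.

Since $f$ is unimodal, $\Hel(r)\le\int|f(x+r)-f(x)|dx\le2r\sup f\le2r/\sigma$. Finally, split $\int\sqrt{f(x)f(x+8\sigma)}\,dx$ at $x=-4\sigma$. The Cauchy--Schwarz and Chebyshev inequalities bound each part by $1/4$. Thus $\Hel(8\sigma)\ge1$, and the last claim follows by taking $k=8\sigma/r$ when $r\le8\sigma$. \qed

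\section{Proof of Lemma~\ref{lem:sat}}
If $\rho\ge c_1\sigma$, for a small constant $c_1$ fixed below, the identity works because $V(\rho)\ge\sigma\rho/2$. Assume $\rho<c_1\sigma$.

Let $\hat F$ be the empirical distribution function of $e_1,\dots,e_n$. By Bernstein's inequality and a union bound over the quantiles $F^{-1}(i/n)$, with probability at least $1-\ee^{-2\ell}$,
\begin{equation}\label{eq:cdf}
|\hat F-F|\le C\sqrt{\min\{F,1-F\}\,\ell/n}+C\ell/n\qquad\text{everywhere.}
\end{equation}
This is the event in the lemma. By concavity of $I$, the function $s(p)=p/I(p)$ is nondecreasing, $|I'(p)|\le I(p)/\min\{p,1-p\}$, and $I$ varies by at most a factor $6$ on $[p/2,3p]$ when $p\le1/8$.

\textbf{Step 1: candidates.} For each power of two $p\in[\ell^2/n,1/8]$, take the interval between the empirical $p$- and $2p$-quantiles of $z$. Let $\lambda_p$ be its length and $\sat$ the projection onto it. Define
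\[
\psi(y)=\frac1p\Big(\sat(y)-\frac1n\sum_t\sat(z_t)\Big).
\]
The endpoints are within $\rho$ of the empirical quantiles of $e$. At those quantiles, $F$ equals $p$ and $2p$ up to $Cp/\sqrt\ell$. Hence $c\,s(p)-2\rho\le\lambda_p\le Cs(p)+2\rho$.

Call the interval \emph{admissible} if $\lambda_p\ge C_1\rho$, for a large constant $C_1$. Then $\lambda_p\asymp s(p)$. Moving either quantile by $2\rho$ keeps $F$ in $[p/2,3p]$ and changes it by at most $12\rho I(p)\le Cp/C_1$. Now $p\phi'(x)$ is the probability that $x+e$ lies in the interval, so $|\phi'(x)-1|\le1/40$ for $|x|\le\rho$. Also, $\sat(x+e)$ equals the right endpoint except with probability at most $3p$, so
\begin{equation}\label{eq:cand}
\Var\psi(x+e)\le3\lambda_p^2/p,\qquad|\phi(0)|\le C\rho+C\sqrt{\ell\lambda_p^2/(pn)} .
\end{equation}
For the second bound, replacing $z_t$ by $e_t$ changes at most $Cpn$ terms of the sum, each by at most $\rho$. The empirical and true means of $\sat(e)$ differ by the integral of $\hat F-F$ over the interval, which~\eqref{eq:cdf} controls.

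Build the same candidates in the upper tail. Among all admissible intervals, choose one that maximizes $p/\lambda_p^2$, and call the maximum $Q$.

\textbf{Step 2: the best candidate.} There is a constant $C_2\ge1$ such that $s(p)\ge C_2\rho$ implies admissibility. Since $s(1/8)\ge\sigma/8$, this condition holds at $p=1/8$ if $c_1$ is small. Let $p_0$ be the smallest candidate level at which it holds. All larger levels are admissible, so by monotonicity of $s$,
\[
I(p)^2/p=p/s(p)^2\le CQ\qquad\text{for all }p\in[p_0,1/2].
\]
By minimality, either $p_0\le2\ell^2/n$, or $s(p_0)\le C\rho$ and hence $p_0\le C\rho^2Q$. Define $p_1$ in the same way for the upper tail. Put $x_0=F^{-1}(p_0)$ and $x_1=F^{-1}(1-p_1)$.

In the integral defining $\Hel(\rho)$, the region $x<x_0$ contributes at most $F(x_0)+F(x_0+\rho)\le p_0(1+\ee^{\rho/s(p_0)})\le4p_0$, by log-concavity of $F$. The region $x+\rho>x_1$ contributes at most $4p_1$. The rest contributes at most
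\[
\rho^2\int_{x_0}^{x_1}\big((\sqrt f)'\big)^2dx=\frac{\rho^2}4\int_{p_0}^{1-p_1}I'(p)^2dp\le C\ell\rho^2Q .
\]
So $\Hel(\rho)\le C\ell\rho^2Q+C\ell^2/n$, and the last term is at most $\Hel(\rho)/2$. Thus $1/Q\le C\ell V(\rho)$, and~\eqref{eq:cand} gives the claimed bounds. Finally, $(\sup\psi-\inf\psi)^2=1/(pQ)\le nV(\rho)$. \qed

\section{Proof of Lemma~\ref{lem:white}}
For a monic $\hat A$ with $\|\hat A\|_\star\le1/2$, let $P=\hat A/A-1$ and $x_t=P(\qq)e_t$. Then $\hat Av_t=e_t+x_t$, and $\|P\|_\star\le4$ by~\eqref{eq:algebra}. Splitting the lags at $\|P\|_2^{-2/3}$ gives
\begin{equation}\label{eq:l1}
\|P\|_1\le5\|P\|_2^{2/3}.
\end{equation}
Start from $\hat A=1$, for which $\|P\|_2\le r=1$. Each stage halves $r$, and we stop once $r\le h/\ell^2$. Since $h^{-2/3}/\Hel(h)=M^3V(h)$, Lemma~\ref{lem:hel} shows that every stage has
\begin{equation}\label{eq:nbig}
n\ge\ell^{13}r^{-2/3}/\Hel(r)\ge c\,\ell^{13}r^{-5/3}.
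\end{equation}
We exclude $O(\ell)$ events below, each of probability at most $\ee^{-2\ell}$. First, we may assume $\max_t|e_t|\le C\ell$.

\textbf{Step 1: residuals.} A stage begins by discarding $n$ samples. At later times, the innovations that preceded the stage contribute at most $C\ell/n$ to $x_t$. Given the current $\hat A$, the other innovations contribute a zero-mean log-concave variable with variance at most $\sigma^2r^2$. So $|x_t|\le\rho\triangleq\ell^2r$ at all later times. Applied after the last stage, this argument gives the conclusion of the lemma. It remains to show that a stage halves $r$.

\textbf{Step 2: update.} Use the next $n$ values of $\hat Av_t$ to build $\psi$ by Lemma~\ref{lem:sat}. Let $\mathcal T$ be the $n$ times after these, and write $\|z\|_n^2=n^{-1}\sum_{t\in\mathcal T}z_t^2$. Choose $\hat A^+$ to minimize
\[
\big\|\psi(\hat Av)+(A'-\hat A)v\big\|_n^2\quad\text{over monic }A'\text{ with }\|A'\|_\star\le1/2 .
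\]
Only the first $N$ coefficients of $A'$ enter. Let $P^+$ and $x^+$ correspond to $\hat A^+$. Put $\mu_t=\psi(x_t+e_t)-\phi(x_t)$ and
\[
\varepsilon_t=\psi(x_t+e_t)-x_t=\big(\phi(x_t)-\phi(0)-x_t\big)+\phi(0)+\mu_t .
\]
The term in parentheses has size at most $|x_t|/40$. Comparing with $A'=A$ gives $\|x^++\varepsilon\|_n\le\|\varepsilon\|_n$. Hence
\begin{equation}\label{eq:basic}
\|x^+\|_n^2\le\tfrac1{20}\|x^+\|_n\|x\|_n+2\eta\|P^+\|_1,\qquad
\eta\triangleq\max_{s\ge1}\Big|\frac1n\sum_{t\in\mathcal T}e_{t-s}(\phi(0)+\mu_t)\Big| .
\end{equation}

\textbf{Step 3: concentration.} Burkholder's inequality with moments of order $C\ell$ shows that, for all $s,s'\ge0$, the averages over $\mathcal T$ of $e_{t-s}$ and of $e_{t-s}e_{t-s'}$ are within $C\ell^3/\sqrt n$ of their means. All times in $\mathcal T$ exceed $n$. Therefore~\eqref{eq:l1} gives, simultaneously for all strictly causal $P'$ with $\|P'\|_\star\le4$,
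\begin{equation}\label{eq:iso}
\big|\,\|P'e\|_n^2-\sigma^2\|P'\|_2^2\,\big|\le C\ell^3n^{-1/2}\|P'\|_2^{4/3}+Cn^{-2}.
\end{equation}
If $\psi$ is the identity, then $\phi(0)=0$, $\mu_t=e_t$, and $\eta\le C\ell^3/\sqrt n$. Otherwise, the terms $e_{t-s}\mu_t\mathbf 1\{|x_t|\le\rho,\,|e_{t-s}|\le C\ell\}$ are martingale differences. They are bounded by $C\ell\sqrt{nV(\rho)}$ and have conditional variance at most $C\ell^3V(\rho)$, so Freedman's inequality applies. In both cases, by $\rho^2/2\le V(\rho)\le\ell^4V(r)$ and~\eqref{eq:nbig},
\[
\eta\le C\ell^3\sqrt{V(\rho)/n}\le r^{4/3}/\ell .
\]

\textbf{Step 4: contraction.} Suppose $r_+\triangleq\|P^+\|_2>r/2$. By~\eqref{eq:nbig} and~\eqref{eq:iso}, $\|x\|_n\le2\sigma r$ and $\sigma^2r_+^2/2\le\|x^+\|_n^2\le4\sigma^2r_+^2$. Then~\eqref{eq:l1} and~\eqref{eq:basic} give $\sigma^2r_+^2/2\le(0.4\sigma^2+C/\ell)r_+^2$, a contradiction. \qed

\section{Proof of Lemma~\ref{lem:burst}}
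Begin with $n$ samples of zero input. By Lemma~\ref{lem:sat}, they provide a function $\psi$ for every $\rho\ge h$. We condition on these samples.

Let $\bar m$ be the smallest power of two with $\bar m\ge1/h$. Note that $n\ge3\bar m$. For $m=1,2,4,\dots,\bar m$, let $B_m=\{m,\dots,2m-1\}$. The coefficients $\tilde g$ have mass at most $2/m$ on $B_m$. They have mass at most $h$ on the lags $s\ge2\bar m$, where we estimate them by zero.

Let $\mathcal C_m$ consist of the vectors $|I|^{-1/2}\mathbf 1\{s\in I\}\cos(\omega s)$ and $|I|^{-1/2}\mathbf 1\{s\in I\}\sin(\omega s)$, where $I\subset B_m$ is an interval and $\omega$ is a multiple of $2\pi/(16m)$. There are at most $32m^3$ of them. They have Euclidean norm at most $1$ and include the coordinate vectors.

\textbf{Step 1: the invariant.} Let $\hat g$ be the current estimate and $\Delta=\tilde g-\hat g$. We say that $\hat g$ has accuracy $E$ if, for every block,
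\begin{equation}\label{eq:inv}
\sum_{s\in B_m}|\hat g_s|\le\frac2m,\qquad\max_{\chi\in\mathcal C_m}|\langle\chi,\Delta\rangle|\le\eta_m\triangleq\frac{E}{\sqrt{\min\{m,M\}}}.
\end{equation}
The zero estimate has accuracy $2$. Each stage halves $E$, and we stop once $E\le\epsilon/\ell^2$.

By Bernstein's inequality for trigonometric polynomials, the $\mathcal H_\infty$ norm of a block of $\Delta$ is at most twice its maximum on the frequency grid. So it is at most $3\sqrt m\,\eta_m$. It is also at most $4/m$. Use the first bound for $m\le\ell M$ and the second otherwise. The final error is then at most $C\ell^{3/2}E+8\epsilon/\ell+h\le\epsilon/2$.

\textbf{Step 2: the experiment for one block.} Assume~\eqref{eq:inv} and fix $m$. If $\eta_m\ge8/m$, the block already has accuracy $E/2$. Otherwise, put $b=\lceil m/2\rceil$ and $\rho=C_3(\sqrt{\eta_m/m}+h)$ for a large constant $C_3$. Block $m'$ of $\Delta$ has squared Euclidean norm at most $4\eta_{m'}/m'$. Hence
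\begin{equation}\label{eq:rho}
\Big(\sum_{s>m/2}\Delta_s^2\Big)^{1/2}+2h\le\rho\le C/m .
\end{equation}

A \emph{frame} has $3m$ samples, indexed from zero. Its first $b$ inputs are independent $N(0,\ell^{-2})$ variables clipped to $[-1,1]$, and the others are zero. A \emph{run} consists of $n$ zero inputs followed by $\lfloor n/(3m)\rfloor$ frames. For $\chi\in\mathcal C_m$, each frame gives
\[
T_\chi=\frac{\ell^2}b\sum_{t=m}^{2m+b-2}Y_t\sum_{k=0}^{b-1}\chi_{t-k}u_k,\qquad Y_t=\psi\big(\tilde y_t-\hat g(\qq)u_t\big).
\]
We average $T_\chi$ over each run. Let $\hat\Delta_\chi$ be the median of these averages over $\lceil\ell^2\rceil$ runs.

\textbf{Step 3: one run.} Condition on everything before the run. We have $Y_t=\psi(x_t+e_t)$, with $x_t=\Delta(\qq)u_t+o_t$. At the times in $T_\chi$, nonzero inputs enter only through lags $s>m/2$. Earlier runs enter only through lags $s\ge2\bar m$ and contribute at most $h$.

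For the analysis, leave the inputs of this run unclipped, and replace $Y_t$ by $\psi(\bar x_t+e_t)+x_t-\bar x_t$, where $\bar x$ is $x$ clipped to $[-\rho,\rho]$. By~\eqref{eq:rho}, this changes the statistics with probability at most $Cn\ee^{-\ell^2/2}\le1/8$. Given all inputs and the past innovations, $Y_t$ now has variance at most $C\ell V(\rho)$ and mean $\bar\phi(x_t)$, where $\bar\phi(x)=\phi(\bar x)+x-\bar x$. This function is Lipschitz, with $|\bar\phi'-1|\le1/40$ almost everywhere.

The offset $o_t$ does not depend on the inputs. Gaussian integration by parts therefore gives
\[
\E[T_\chi\mid\text{earlier frames}]=\frac1b\sum_t\kappa_t\sum_{k=0}^{b-1}\chi_{t-k}\Delta_{t-k},\qquad|\kappa_t-1|\le\tfrac1{40},
\]
where $\kappa_t$ is the conditional mean of $\bar\phi'(x_t)$. With all $\kappa_t=1$, the right side equals $\langle\chi,\Delta\rangle$. Each inner sum has size at most $\eta_m$, because the restriction of $\chi$ to an interval is a vector of $\mathcal C_m$ times a factor in $[0,1]$. There are at most $3b$ times $t$. So the conditional bias is at most $3\eta_m/40<\eta_m/8$.

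The terms $Y_t-\bar\phi(x_t)$ are orthogonal given the inputs. The $L_4$ norms of $\bar\phi(x_t)$ and $\sum_k\chi_{t-k}u_k$ are at most $C\rho$ and $C/\ell$. Hence
\[
\E T_\chi^2\le C\ell^3V(\rho)/m+C\ell^2\rho^2\le C\ell^3V(\rho)/m,
\]
where we used $m\rho^2\le C\rho\le CV(\rho)$. The deviations of $T_\chi$ from its conditional means are orthogonal across frames. Their average thus has second moment at most $C\ell^3V(\rho)/n$.

Since $h\le\rho\le C$, Lemma~\ref{lem:hel} gives $V(\rho)\le C(\rho/h)V(h)$. Using $E>\epsilon/\ell^2$ and $h\ge M^{-5/4}$,
\[
\frac{V(\rho)}{\eta_m^2}\le CV(h)\Big(\frac1{\eta_m^2}+\frac1{h\,m^{1/2}\eta_m^{3/2}}\Big)
\le C\ell^4V(h)\Big(M^3+\frac{M^{7/4}}h\Big)\le C\ell^4M^3V(h).
\]
By Chebyshev's inequality and the choice of $n$, the actual run average is within $\eta_m/4$ of $\langle\chi,\Delta\rangle$ with conditional probability at least $3/4$. Consequently $|\hat\Delta_\chi-\langle\chi,\Delta\rangle|\le\eta_m/4$, except with probability $\ee^{-c\ell^2}$.

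\textbf{Step 4: update.} At the end of the stage, find on each measured block a vector $\hat g^+$ with $\ell_1$ norm at most $2/m$ such that
\[
|\langle\chi,\hat g^+-\hat g\rangle-\hat\Delta_\chi|\le\eta_m/4\qquad\text{for all }\chi\in\mathcal C_m .
\]
The true coefficients are feasible for this linear program, and every solution has accuracy $E/2$. There are $O(\ell)$ stages and $O(\ell)$ blocks, so a union bound completes the proof. The input has length at most $C\ell^4n$ and does not depend on the outputs. \qed

\section{Proof of Theorem~\ref{thm:mix}}
Write $f=\ee^{-\Phi}$, with $\Phi$ convex and lower semicontinuous, and let $\Phi^*$ be its conjugate. Put $\bar k=\lceil\log_2(24/\eta)\rceil$. Choose $\Lambda\ge1$ with $\Lambda^2\le C\log(1/\eta)$ and $2(\bar k+1)\ee^{-\Lambda^2/2}\le\eta/2$. Choose $s_0$ with $\Hel(4\Lambda s_0)=\eta/12$, and let $s_k=2^ks_0$. By Lemma~\ref{lem:hel}, $\Hel(4\Lambda s_{\bar k})\ge1$.

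\textbf{Step 1: decomposition.} Let $\xi_0,\xi_1,\dots$ be independent standard normals clipped to $[-\Lambda,\Lambda]$. Put $S_{-1}=0$, $S_k=\sum_{i=0}^ks_i\xi_i$, and
\[
f_k(x)=\inf_{a\in\real}\frac{\exp(\Phi^*(a)-ax)}{\E\exp(aS_k)} .
\]
Convex duality gives $f_{-1}=f$. The mean of an infimum is at most the infimum of the means, so $\E f_k(x-s_k\xi_k)\le f_{k-1}(x)$. Thus the functions
\[
p_k(x)=f_k(x)-\E f_{k+1}(x-s_{k+1}\xi_{k+1})\quad(-1\le k<\bar k),\qquad p_{\bar k}=f_{\bar k}
\]
are nonnegative. By telescoping, $f(x)=\sum_k\E p_k(x-S_k)$. Draw $(\kappa,Z)$ with joint density $p_k(z)$, independently of the $\xi_i$. Then $Z+S_\kappa$ has density $f$, and $\Pr(\kappa<k)=1-\int f_k$ for $0\le k\le\bar k$.

\textbf{Step 2: the mass of narrow components.} Let $r=4\Lambda s_k$. Symmetry and clipping give
\[
\log\E\ee^{aS_k}\le\min\{a^2r^2/16,\ |a|r/2\}.
\]
Fix $x$ with $f(x)>0$, and let $\Delta=\max\{\Phi(x-r),\Phi(x+r)\}-\Phi(x)\in[0,\infty]$. The Fenchel inequality at $x$ and at $x\pm r$ gives
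\[
ax-\Phi^*(a)\le\Phi(x)+\min\{0,\ \Delta-|a|r\}.
\]
Use the first term of each minimum when $|a|r\le2\Delta$, and the second otherwise. This yields $f_k(x)\ge f(x)\ee^{-\Delta^2/4}$. Now $1-\ee^{-\Delta^2/4}\le3(1-\ee^{-\Delta/2})^2$, and $\sqrt{f(x)}\,\ee^{-\Delta/2}$ equals one of $\sqrt{f(x\pm r)}$. Therefore
\[
\Pr(\kappa<k)\le6\Hel(4\Lambda s_k).
\]

\textbf{Step 3: conclusion.} Set $w^2=\sum_{i\le\kappa}s_i^2$ if $\kappa\ge0$, and $w=s_{\bar k}$ if $\kappa=-1$. The latter case has probability at most $\eta/2$. Removing the clipping costs at most another $\eta/2$ in total variation.

If $x<s_0$, then $\Pr(w\le x)=0$. If $s_{k-1}\le x<s_k$ with $k\le\bar k$, then $\Pr(w\le x)\le\Pr(\kappa<k)\le6\Hel(8\Lambda x)$. For $x\ge s_{\bar k}$ this bound exceeds $1$. Finally, $\Hel(8\Lambda x)\le256\Lambda^2\Hel(x)$. \qed

\section{Proof of Lemma~\ref{lem:test}}
Condition on $(\Omega,\Sigma)$, whose law does not depend on $\theta$. The regressors in~\eqref{eq:model} are functions of past outputs. Integrating out $\nu$ shows that the density of $\tilde y$ at any point is the $N(Z+U\theta,K)$ density, with $U$ and $K$ evaluated at that point. The same holds for each initial segment of $\tilde y$.

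Let $K=\Gamma\Gamma^\top$ be the Cholesky factorization, and put $\mu=\Gamma^{-1}U\theta$. Row $t$ of $\Gamma^{-1}$ and the entry $\mu_t$ are determined by the outputs before time $t$. Given those outputs, entry $t$ of $\Gamma^{-1}(\tilde y-Z)$ is $N(\mu_t,1)$ under $\Pr_\theta$ and $N(0,1)$ under $\Pr_0$. Also, $\sum_t\mu_t^2=\theta^\top J\theta$.

Define $\Pr'$ by using the mean $\mu_t\mathbf 1\{\sum_{s\le t}\mu_s^2\le1/4\}$ instead. Then $\mathrm{KL}(\Pr_0\|\Pr')\le1/8$, so their total variation distance is at most $1/4$. The laws $\Pr'$ and $\Pr_\theta$ agree on $\{\theta^\top J\theta\le1/4\}$. Intersecting $\mathcal E$ with this event proves the claim. \qed

\section{Proof of Lemma~\ref{lem:info}}
We work under $\Pr_0$. Let $\cnt(x)=\sum_t\min\{1,x^2/w_t^2\}$. For $x\le h$,
\begin{equation}\label{eq:one}
\E\min\{1,x^2/w^2\}=\int_x^\infty\frac{2x^2}{z^3}\Pr(w\le z)\,dz\le C\ell^2\Hel(h)\frac xh .
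\end{equation}
To see this, apply Theorem~\ref{thm:mix} with $\Hel(z)\le2(z/h)\Hel(h)$ on $[x,h]$ and $\Hel(z)\le4(z/h)^2\Hel(h)$ on $[h,1]$. The range $z\ge1$ contributes at most $x^2\le C\Hel(h)x/h$. Since $N\Hel(h)\le\ell^{-10}d$, it follows that
\begin{equation}\label{eq:count}
\E\,\cnt(x)\le\ell^{-7}d\,x/h\qquad\text{for }x\le h .
\end{equation}

\subsection{Case (a)}
Here $X=U$, and its entries lie in $[-1,1]$. We have $m\le d^2$, $\E\tau_s\le\tau\ell$, $\E\tau_s^2\le2\tau^2d$, and $m\tau^2d\le h^2/\ell^4$. By~\eqref{eq:count},
\begin{equation}\label{eq:logs}
\E\sum_t\log_+(h/w_t)\le\int_0^h\E\,\cnt(x)\frac{dx}x\le d,\qquad\E\sum_t\log(1+h^2/w_t^2)\le3d .
\end{equation}

\textbf{Step 1: the data reveal little about $\Sigma$.} Round each $\nu_s$ to one of the two nearest multiples of $\tau d$, independently and without bias. Call the result $\nu'$. The integer $\nu_s'/(\tau d)$ has mean absolute value at most $\ell/d$. Comparing its law with the one proportional to $d^{-|z|}$ bounds its entropy by $C\ell^2/d$. So $\nu'$ has entropy at most $C\ell^2d$.

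Given $\nu$, the rounding errors are independent of the data and have variances at most $\tau d|\nu_s|$. Hence $\E[(U_t^\top(\nu-\nu'))^2\mid\Omega]\le m\tau^2d\ell\le h^2$. The chain rule for mutual information and the maximum entropy property of the normal law give
\begin{equation}\label{eq:mi}
I(\Sigma;\Omega,\tilde y)\le I(\nu;\tilde y\mid\Omega)\le C\ell^2d+I(\nu;\tilde y\mid\nu',\Omega)
\le C\ell^2d+\tfrac12\E\sum_t\log(1+h^2/w_t^2)\le C\ell^2d .
\end{equation}

\textbf{Step 2: no linear statistic avoids the nuisance.} Define
\[
R\triangleq\max\{\|U^\top\beta\|_1:\beta^\top K\beta\le1\}=\max_{z\in\{-1,1\}^m}\sqrt{z^\top Jz}.
\]
We claim that
\begin{equation}\label{eq:R}
\E R\le C\ell^2\sqrt d/\tau=C\ell^4M^{9/4}.
\end{equation}
Let $\beta^*$ be a measurable maximizer. Given everything else, draw
\[
\beta\sim N\big(\sqrt d\,\beta^*,\ \diag(\max\{w_t,h\}^{-2})\big),\qquad x=U^\top\beta .
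\]
Define a reference law $\mathbb Q$ for $(\Omega,\tilde y,\Sigma,\beta)$ as follows. The pair $(\Omega,\tilde y)$ and the matrix $\Sigma$ keep their marginals but are independent, and given them $\beta\sim N(0,W^{-1})$. Since $\beta^{*\top}W\beta^*\le1$, the divergence of the true law from $\mathbb Q$ is at most
\[
I(\Sigma;\Omega,\tilde y)+d/2+\E\sum_t\log_+(h/w_t)\le C\ell^2d,
\]
by~\eqref{eq:logs} and~\eqref{eq:mi}.

Let $\Xi(z)=-\log\E\exp(-\tau_1^2z^2)$. The matrix $U$ is a function of $(\Omega,\tilde y)$, so $x$ is independent of $\Sigma$ under $\mathbb Q$. Thus $\exp\sum_s(\Xi(x_s)-\tau_s^2x_s^2)$ has mean $1$ under $\mathbb Q$. The Donsker--Varadhan inequality gives, under the true law,
\[
\E\sum_s\Xi(x_s)\le\E\,x^\top\Sigma x+C\ell^2d .
\]
Because $\beta^{*\top}U\Sigma U^\top\beta^*\le1$ and $\Sigma$ is independent of $W$,
\[
\E\,x^\top\Sigma x\le d+2m\tau^2d\,\E\,\cnt(h)/h^2\le3d .
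\]
Next, $\Xi(z)\ge(\tau|z|-1/d)/2$. This is trivial for $\tau|z|\le1/d$, and it follows from $\tau_1\ge\tau$ for $\tau|z|\ge1$. In between, $\Pr(\tau_1|z|\ge1)=\tau|z|$, so $\Xi(z)\ge(1-\ee^{-1})\tau|z|$. Together these bounds give $\tau\E\|x\|_1\le C\ell^2d$. Jensen's inequality gives $\E\|x\|_1\ge\sqrt d\,\E R$, which proves~\eqref{eq:R}.

\textbf{Step 3: the trace.} For $r>0$, let $J_r$ be the matrix $J$ formed from the rows with $w_t>r$ only. By the Woodbury identity,
\[
J_r=\Sigma^{-1}-\Sigma^{-1}(\Sigma^{-1}+F_r)^{-1}\Sigma^{-1}\preceq F_r,\qquad F_r\triangleq\sum_{t:\,w_t>r}U_tU_t^\top/w_t^2 .
\]
So $B=J_r-J_{2r}$ satisfies $0\preceq B\preceq J$. Its diagonal entries are at most $\cnt(r)/r^2$. Its rank is at most $\#\{t:r<w_t\le2r\}\le4\cnt(r)$.

Since $B\preceq J$, we have $\|B^{1/2}\gamma\|_1\le R\|\gamma\|_2$ for every $\gamma$. Averaging over a standard normal $\gamma$ in the range of $B$ gives $\sqrt{2/\pi}\sum_s\sqrt{B_{ss}}\le2R\sqrt{\cnt(r)}$. Hence
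\[
\tr B\le\max_s\sqrt{B_{ss}}\sum_s\sqrt{B_{ss}}\le3R\,\cnt(r)/r .
\]
By~\eqref{eq:count}, all $w_t$ exceed $h/d$ with high probability. On that event, telescoping over $r_i=2^{-i}h$ gives
\[
\tr J\le\frac{m\,\cnt(h)}{h^2}+3R\sum_{i=1}^{\lceil\log_2d\rceil}\frac{\cnt(r_i)}{r_i}.
\]
The first term has mean at most $\ell^{-7}M^4$. The sum has mean at most $C\ell^{-6}d/h=C\ell^{-6}M^{7/4}$. Apply Markov's inequality separately to these two quantities and to $R$. By~\eqref{eq:R}, $\tr J\le M^4/\ell$ with high probability.

\subsection{Cases (b) and (c)}
Here $h=d^{-3/2}$. In case (c), let $\zeta_t=u_t$. In case (b), let $\zeta_t\sim f$ be coupled to equal $Z_t+w_t\xi_t$ except with probability $M^{-10}$. In both cases the pairs $(\zeta_t,w_t)$ are i.i.d., and $\zeta_t$ has mean zero and variance between $c$ and $C$. Put $\zeta_t=0$ for $t<0$, and let $T$ have rows $T_t^\top=(\zeta_{t-1},\dots,\zeta_{t-k})$. Define
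\[
\Lambda=\diag(\min\{1,h/w_t\}),\qquad\mathcal S=\{t:w_t\le h\},\qquad p=\E\Lambda_{tt}^2 .
\]
By~\eqref{eq:one} and~\eqref{eq:count}, $p\le C\ell^2d^{-3/2}$ and $Np\le\ell^{-7}d$. In particular, $kp\to0$. By the Markov and Chernoff inequalities, the following hold with high probability:
\begin{itemize}
\item $|\mathcal S|\le\cnt(h)\le\ell^{-6}d$, and $\mathcal S$ contains no $t<k$;
\item $\sum\Lambda_{tt}^2\le\ell$ over every window of $2k$ consecutive times;
\item $\max_t|\zeta_t|\le C\ell$ and $\|\nu\|_1\le1/d$.
\end{itemize}
In case (c), $X=T$. In case (b), the recursion $y_t=\nu(\qq)y_t+\zeta_t$ gives $|y_t-\zeta_t|\le C\ell/d$. So in both cases $\fro{\Lambda(X-T)}=o(1)$ with high probability.

\textbf{Step 1: an upper bound for all rows.} Cut time into blocks of length $k$. Let $Y_i$ be the sum of $\Lambda_{tt}^2T_tT_t^\top$ over block $i$. On the events above, $\op{Y_i}\le C\ell^3k$. Replace $Y_i$ by zero whenever this bound fails. Blocks of equal parity are independent. Since $\Lambda_{tt}$ is independent of $T_t$, we have $\sum_i\E Y_i\preceq CNp\,I_k$.

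For independent positive semidefinite $k\times k$ matrices of norm at most $b$, the matrix Chernoff inequality~\cite[Thm.~5.1.1]{tropp} states that $\E\op{\sum Y_i}\le2\op{\sum\E Y_i}+b\log k$. Apply it to each parity. By Markov's inequality, with high probability,
\begin{equation}\label{eq:up}
\op{\Lambda X}^2\le C\ell^5d .
\end{equation}

\textbf{Step 2: a lower bound for the rows in $\mathcal S$.} We first remove the dependence between $\zeta$ and $\mathcal S$. Whenever $w_t\le h$ or $|\zeta_t|>C\ell$, replace $\zeta_t$ by a fresh draw from its law given $\{w_t>h,\ |\zeta_t|\le C\ell\}$. The new sequence is i.i.d.\ and independent of $\mathcal S$, with mean $O(\ell^3d^{-3/2})$ and variance $\varsigma^2\ge c$. Center it to obtain $\zeta'$, and form $T'$ from $\zeta'$.

On the events above, an entry of the submatrix $T_{\mathcal S}$ is replaced only if it corresponds to a pair $t,t'\in\mathcal S$ with $0<t-t'\le k$. The expected number of such pairs is at most $Nkp^2\le\sqrt d$. So $\fro{T_{\mathcal S}-T'_{\mathcal S}}^2=o(d)$ with high probability.

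Now fix a set $\mathcal S$ with the properties listed above, and a unit vector $\beta$ supported on it. Then $T'^\top\beta=\Gamma\zeta'$, where the $k$ rows of $\Gamma$ are shifts of $\beta$. Thus $\fro\Gamma^2=k$. Each absolute row sum of $\Gamma\Gamma^\top$ is at most $\sum_{|t-t'|<k}|\beta_t\beta_{t'}|\le\ell$, so $\op\Gamma^2\le\ell$.

For independent centered entries bounded by $b$, the Hanson--Wright inequality~\cite{rudelson} states that $\zeta'^\top Q\zeta'$ deviates from its mean by more than $z$ with probability at most
\[
2\exp\Big(-c\min\Big\{\frac{z^2}{b^4\fro Q^2},\frac z{b^2\op Q}\Big\}\Big).
\]
For $Q=\Gamma^\top\Gamma$, $b=C\ell$ and $z=k\varsigma^2/4$, this is at most $2\exp(-ck/\ell^5)$. A $1/4$-net of the unit vectors $\beta$ has at most $9^{|\mathcal S|}$ points, and $|\mathcal S|\le\ell^{-6}d$. Hence $\op{T'_{\mathcal S}T_{\mathcal S}'^\top-k\varsigma^2I}\le k\varsigma^2/2$ with high probability. It follows that, with high probability,
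\begin{equation}\label{eq:low}
\|X^\top\beta\|_2\ge c\sqrt d\,\|\beta\|_2\qquad\text{for all }\beta\text{ supported on }\mathcal S .
\end{equation}

\textbf{Step 3: the trace.} Split any $\beta\in\real^N$ into its parts on and off $\mathcal S$. Off $\mathcal S$ we have $\Lambda_{tt}^{-1}=w_t/h$. So~\eqref{eq:up} and~\eqref{eq:low} give
\[
c\sqrt d\,\|\beta_{\mathcal S}\|_2\le\|X^\top\beta\|_2+C\ell^{5/2}\sqrt d\,\|W^{1/2}\beta\|_2/h .
\]
Since $h/\sqrt d=\ell\tau$, this implies $h^2\|\beta_{\mathcal S}\|_2^2\le C\ell^5\beta^\top K\beta$. Therefore $\diag(\max\{w_t,h\}^2)\preceq C\ell^5K$. Every row of $U$ has squared norm at most $m$, however the input was chosen. Hence, with high probability,
\[
\tr J\le C\ell^5\,m\,\cnt(h)/h^2\le CM^4/\ell .\tag*{\qed}
\]

\end{document}
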